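# Exact Kernel Entropy Scores Are as Hard as Matrix Multiplication, Even for Samples on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-free diversity scores such as VENDI and RKE are spectral functions of the kernel matrix of $n$ generated samples. Computing a VENDI score of order $\alpha\neq2$ from an arbitrary $n\times n$ matrix is known to be as hard as matrix multiplication. An evaluator, however, receives only $n$ points in $\mathbb R^d$, and for some kernels this structure permits much faster exact algorithms. In this work, we prove that the Gaussian kernel has no such shortcut. In every fixed dimension $d\ge1$, computing the score exactly from the samples requires $\Omega(n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication, and $n^{\omega+o(1)}$ operations suffice. The lower bound is unconditional and holds on almost every dataset. It allows exponentials, logarithms, solutions of other polynomial differential equations, root finding, and branching. It also applies to the Gaussian process likelihood, and to all Matérn kernels except those of half-integer smoothness on the line. The proof deforms the special functions inside a circuit until the $\binom n2$ kernel entries behave as independent variables, while each gate acquires only a constant number of parameters.

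## 1 Introduction

The diversity of a generative model can be measured without reference data through the eigenvalues of a kernel similarity matrix. The VENDI scores [2, 3] and the RKE score [4] are exponentiated Rényi entropies of these eigenvalues. Their main drawback is cost: the eigendecomposition restricts VENDI evaluations to a few tens of thousands of samples, at which point the Gaussian-kernel score may be far from convergence [5].

Ospanov, Zhang, Jalali, Cao, Bogdanov and Farnia [1] asked whether this cost is inherent. They motivated their Fourier-based approximation, FKEA, by arguing that exact RKE takes quadratic time and that every other VENDI order is as expensive as matrix multiplication. Their theorem concerns circuits whose input is an *arbitrary matrix*. Its proof differentiates the circuit with respect to all the matrix entries.

The evaluation problem has a much smaller input. The kernel matrices of $n$ points in $\mathbb R^d$ form a set of dimension at most $nd$, and an algorithm needs to be correct only on this set. Differentiating such an algorithm yields $nd$ numbers, too few to contain a matrix product. Algorithms do exploit this difference. With the cosine kernel, VENDI is computable in $O(nd^2)$ operations [2]. With the Laplace kernel on the line, the feature space is infinite-dimensional, yet the kernel matrix has a tridiagonal inverse and its log-determinant takes linear time after sorting [7]. A lower bound for arbitrary matrices therefore leaves open the cost of the Gaussian-kernel scores that FKEA was designed to approximate.

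We determine this cost. The relevant property of the Gaussian kernel is that its $\binom n2$ entries satisfy no polynomial relation, although they depend on only $nd$ parameters. For circuits made of arithmetic gates alone, this would let us replace the entries by independent variables. But a circuit for the score uses transcendental gates, and it may exploit identities among them at any depth. Our main technical result shows that all these identities can be preserved by a deformation in which each gate depends, to third order, on a constant number of linear forms. The third derivative of the deformed circuit then gives an algorithm for matrix multiplication.

The contributions of this work are:

- A lower bound of $\Omega(n^\omega)$, tight in the exponent, for computing Gaussian-kernel $\mathrm{VENDI}_\alpha$ from samples, for every $\alpha\ne2$ and every fixed dimension.
- The same bound for a general class of kernels and spectral functions, which determines the exponent of the exact Gaussian process likelihood for every Matérn kernel.
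- A deformation theorem for circuits with special-function gates.
- A short proof that exact Gaussian-kernel RKE requires $\Theta(n^2)$ gates.

## 2 Related Work

**Spectral functions of arbitrary matrices.** Baur and Strassen [6] used differentiation of circuits to show that the determinant is as hard as matrix multiplication, and [1] extended this to VENDI scores. Musco et al. [8] reduced triangle detection to accurate estimation of spectral sums. Saha et al. [9] proved matrix multiplication lower bounds for transformers in circuits with exponentials and logarithms, with embedding dimension $\Omega(n)$. All these hard instances have $\Omega(n^2)$ input entries.

**Kernel computations from samples.** Nearly quadratic lower bounds for kernel methods [11, 12] use growing dimension and assume the Strong Exponential Time Hypothesis, whose refutation has recently been reported (see [13]). Musco and Woodruff [14] reduced a rectangular matrix product to kernel low-rank approximation, again by storing the factors in the sample coordinates. Shamos and Yuval [15] proved unconditionally that the mean distance among planar points requires quadratically many square roots. To our knowledge, no previous result shows that a spectral function of a kernel matrix in fixed dimension is as hard as $n\times n$ matrix multiplication.

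**Functional transcendence and algebraic complexity.** Ax's theorem [17] and its extensions [18] describe the algebraic relations among particular special functions. We need only a homogeneity property of such relations. Our argument for it is inspired by Malgrange's Galois groupoid [19] and by Gromov's use of orbits of jets [20]. The truncation of circuits to low-order power series goes back to Strassen [21], and the degeneration of subspaces in Lemma 2 follows the border substitution method [22]. Proposition 2 counts derivatives in the tradition of Ostrowski [16].

## 3 Preliminaries

### 3.1 Kernel Matrices and Spectral Scores

Fix $d\ge1$. Let $\mathcal X_n$ be the set of tuples $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$ of distinct points in $\mathbb R^d$. We consider radial kernels, with kernel matrix
$$K(\mathbf x)=\bigl[\kappa(\|\mathbf x_i-\mathbf x_j\|)\bigr]_{n\times n}.$$
Examples are the Gaussian kernel $\kappa(r)=e^{-r^2/2}$, the power exponential kernels $e^{-r^\beta}$ with $0<\beta\le2$, and the Matérn kernels $c_\nu r^\nu\mathsf K_\nu(r)$ with $\nu>0$, where $\mathsf K_\nu$ is the modified Bessel function. Any bandwidth can be absorbed by rescaling the samples.

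For $f$ analytic on $(0,\infty)$, define
$$S_f(\mathbf x)=\mathrm{Tr}\,f\bigl(K(\mathbf x)\bigr).$$
For $\alpha>0$ with $\alpha\neq1$, we have $\mathrm{VENDI}_\alpha=(n^{-\alpha}S_f)^{1/(1-\alpha)}$ with $f(u)=u^\alpha$. Also, $\mathrm{VENDI}_1=n\exp(-S_f/n)$ with $f(u)=u\log u$, and $\mathrm{RKE}=\mathrm{VENDI}_2$.

### 3.2 Circuits with Special-Function Gates

**Definition 1.** A *circuit* is a straight-line program with real inputs, arbitrary real constants, and the following gates:

- Addition and multiplication, at cost one.
- An *ODE gate* $u\mapsto g(u)$, at cost one. Here $g$ is the first coordinate of a solution, on an open interval, of a system $y'=P(u,y)$ with $y\in\mathbb R^m$ and $P$ polynomial. We call $m$ the *order* of the gate.
- A *root gate*, which takes the coefficients of a monic polynomial with distinct real roots and returns all the roots in increasing order. Its cost is the degree.

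The *size* of a circuit is its total cost. A circuit *computes* a function if the two agree on some nonempty open set.

The system $P$ may differ between gates, depend on $n$, and have any degree. Gates of order at most three include reciprocals, real powers, $\exp$, $\log$, $u\log u$, trigonometric functions, the error function, Bessel functions, and all univariate polynomials. Root gates ensure that the VENDI scores are computable in the model.

We call a kernel *admissible* if $\kappa(0)=1$, $\kappa$ is an ODE gate on $(0,\infty)$, $\kappa(r)\to0$ as $r\to\infty$, and $K(\mathbf x)$ is positive definite on $\mathcal X_n$. All the examples in Section 3.1 are admissible, with order at most three.

### 3.3 Tensor Rank

The *rank* of a complex trilinear form is the least number of products of three linear forms that sum to it. Its *border rank* is at most $r$ if it lies in the Zariski closure of the forms of rank at most $r$. The form $\mathrm{Tr}(ABC)$ on $h\times h$ matrices has border rank at least $h^\omega$, and $\omega$ is the same over $\mathbb R$ and $\mathbb C$ [23, Chapter 15]. We have $\omega\ge2$, and a recent preprint gives $\omega\le9/4$ [28]. Our results hold whatever its value is.

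## 4 Computational Complexity of VENDI & RKE Scores from Samples

**Definition 2.** A kernel is *free* in dimension $d$ if, for every $n$, every nonzero polynomial in the entries $(K_{ij})_{i<j}$ is nonzero at $K(\mathbf x)$ for almost every $\mathbf x\in\mathcal X_n$.

Our main theorem says that for a free kernel, access to the samples does not lower the exponent of the computation. The proofs are given in the Appendix.

**Theorem 1.** *Let $\kappa$ be an admissible kernel that is free in dimension $d$. Let $f$ be an ODE gate on $(0,\infty)$ with $f'''(1)\ne0$. There are $c>0$ and $n_0$, depending only on $\kappa,d,f$, such that for $n\ge n_0$ and $m\ge1$, every circuit that computes $S_f$ with ODE gates of order at most $m$ has size at least*
$$c\,n^\omega/m^6.$$
*Conversely, $S_f$ is computed by circuits of size $n^{\omega+o(1)}$ whose only ODE gates are the reciprocal, the square root, $\kappa$ and $f$.*

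**Proposition 1.** *The following kernels are free:*

- *the Gaussian kernel, in every dimension;*
- *the power exponential kernels, unless $d=1$ and $\beta=1$;*
- *the Matérn kernels, unless $d=1$ and $\nu\in\{\frac12,\frac32,\dots\}$.*

In the corollaries, *complexity* means minimum circuit size for any fixed bound $m\ge3$ on the order.

**Corollary 1.** *For each kernel in Proposition 1 and each real $\alpha>0$ with $\alpha\ne2$, the complexity of $\mathrm{VENDI}_\alpha(\mathbf x_1,\dots,\mathbf x_n)$ is $\Omega(n^\omega)$ and at most $n^{\omega+o(1)}$.*

**Remark 1.** The lower bound extends to programs that also use comparisons, rounding to integers, loops and coin flips. Such a program has countably many execution paths, and along each path it is a circuit. A circuit is analytic on its open domain, so if it agrees with the score on a set of positive measure, it agrees on an open set. Hence every path that is too short is correct only on a null set, and an exact algorithm takes $\Omega(n^\omega)$ steps on *almost every* dataset. A similar passage from circuits to machines appears in [10].

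Theorem 1 also applies to the log marginal likelihood of a Gaussian process with covariance $K+\sigma^2I$, where $\sigma>0$ is fixed. Within the Matérn family, no exponent lies strictly between those of Kalman filtering and dense linear algebra.

**Corollary 2.** *The exact Gaussian process log-likelihood with a Matérn kernel has complexity $O(n)$ if $d=1$ and $\nu$ is a half-integer. For every other pair $(d,\nu)$, and for the Gaussian kernel in every dimension, its complexity is $\Omega(n^\omega)$ and at most $n^{\omega+o(1)}$.*

In particular, freeness cannot be dropped from Theorem 1. The remaining order $\alpha=2$ is much simpler to analyze, and its lower bound permits arbitrary smooth gates.

**Proposition 2.** *For the Gaussian kernel in any dimension, every circuit computing RKE has size at least $n(n-1)/10-1$. This holds even if every $C^2$ function of at most two variables is a gate of cost one. For fixed $d$, size $O(n^2)$ suffices.*

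## 5 A Deformation Method for Circuits with Special Functions

To explain the method, suppose that all the ODE gates of a circuit are exponentials. The gate $e^u$ is one solution of $y'=y$, and the others are its constant multiples. Replace gate $v$ by $e^{\ell_v}e^u$. An identity such as $e^ue^{u'}=e^{u+u'}$ survives if the numbers $\ell_v$ satisfy a linear equation. One may therefore hope to vary all the kernel entries independently, with each $\ell_v$ a linear form in the variation. These forms might be expensive to evaluate, but tensor rank does not charge for linear forms. We show that this picture is correct to third order for arbitrary, nested ODE gates.

Consider a circuit defined on a product of open balls $U'\times U''$, with input $x=(x',x'')$. Its *transcript* $z(x)\in\mathbb R^D$ lists the inputs, all wire values, the full state $y_v$ of each ODE gate $v$, and the numbers $1/p'(\lambda_i)$ for each root gate with polynomial $p$ and roots $\lambda_i$.

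Let $V\subset\mathbb C^D$ be the Zariski closure of all transcripts. For a fixed $x_0'$, let $V''\subset V$ be the Zariski closure of $\{z(x_0',x''):x''\in U''\}$. Since $z$ is analytic, both varieties are irreducible, and neither changes when the balls are shrunk. We call a gate *idle* if no directed path from $x''$ reaches it.

**Theorem 2.** *There is a dense Zariski-open set $V^\circ$ of smooth points of $V$ with the following property. Suppose that $z_0=z(x_0',x_0'')$ lies in $V^\circ$ and is a smooth point of $V''$. Let $T''\subset T$ be the tangent spaces of $V''$ and $V$ at $z_0$. Then there is a holomorphic chart $\gamma:(T,0)\to(V,z_0)$, whose derivative at $0$ is the identity, such that the coordinates of $\gamma(a)$ satisfy:*

1. *The inputs are affine functions of $a$.*
2. *For each ODE gate $g_v$ of order $m_v$, there are a list $\ell_v$ of at most $3m_v^3$ linear forms on $T$ and a holomorphic function $\Phi_v$, with $\Phi_v(u,0)=g_v(u)$, such that the gate's input $u_v$ and output $w_v$ obey*
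$$w_v=\Phi_v\bigl(u_v,\ell_v(a)\bigr)+O(\|a\|^4).$$
3. *If $v$ is idle, the forms $\ell_v$ vanish on $T''$.*

The dimension of $V$ can far exceed the number of inputs. If the transcript contains the entries of a free kernel, the chart moves them in all $\binom n2$ directions. Every polynomial identity among the wires remains valid on $V$, including the equality of the outputs of two circuits for the same score. Part 3 lets us avoid paying for most of the kernel entries, which is what makes Theorem 1 hold even if $\omega=2$.

## 6 Conclusion

We determined the exponent of exact kernel entropy evaluation when the input is the set of samples. For the Gaussian kernel it is $2$ for RKE and $\omega$ for every other VENDI order, already in dimension one. The cost that motivated FKEA is thus unavoidable for exact evaluation, and the same holds for the Gaussian process likelihood. It would be interesting to obtain the $n^\omega$ bound for arbitrary smooth gates, and to determine the complexity for algebraic kernels such as the Cauchy kernel.

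## A Proofs

### A.1 Proof of Theorem 1

The proof uses Theorem 2 and two lemmas. The first lemma linearizes a deformed circuit. For a holomorphic germ $w$ on $(T,0)$, write $\bar w$ for its Taylor polynomial of degree one.

**Lemma 1.** *In the setting of Theorem 2, regard the wires as germs on $(T,0)$. One can assign products of two linear forms to the gates, at most one per arithmetic gate, $16m_v^6$ per ODE gate, and $2k$ per root gate of degree $k$, so that the following holds. For any set of gates closed under taking predecessors, let $\mathcal I$ be the ideal generated by their products and by all quartic monomials. Then every wire $w$ of these gates satisfies $w\equiv\bar w\pmod{\mathcal I}$. For an idle gate, both factors of each assigned product vanish on $T''$.*

*Proof.* Elements of $\mathcal I$ vanish to second order, so it suffices to show that $w$ is congruent to some affine function. Applying a holomorphic map preserves congruence modulo $\mathcal I$. We proceed along the circuit. Inputs and constants are affine, and additions need no products.

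To a multiplication gate, assign the product of the linear parts of its two inputs.

For an ODE gate, $w_v\equiv\Phi_v(\bar u_v,\ell_v)$. The right side is a power series in at most $3m_v^3+1$ linear forms. Assign all their pairwise products, including squares.

For a root gate, the identity $p(\zeta)=\prod_{i=1}^k(\zeta-\lambda_i)$ holds on $V$. Choose distinct numbers $\zeta_1,\dots,\zeta_k$ different from the roots at $z_0$, and put
$$\Lambda_j(\lambda)=\sum_{i=1}^k\log(\zeta_j-\lambda_i),\qquad j=1,\dots,k.$$
The Jacobian of $\Lambda$ is a nonsingular Cauchy matrix, so $\Lambda$ is locally invertible. Assign the squares of the linear parts of the $\lambda_i$ and of the $p(\zeta_j)$. Each $p(\zeta_j)$ is an affine combination of earlier wires, so $\Lambda_j(\lambda)=\log p(\zeta_j)$ is congruent to an affine function. The same is true of $\Lambda_j(\bar\lambda)$, term by term. These two germs have the same affine part, hence $\Lambda(\lambda)\equiv\Lambda(\bar\lambda)$. Applying $\Lambda^{-1}$ gives $\lambda\equiv\bar\lambda$.

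Finally, the wires of an idle gate are constant on $V''$, so their linear parts vanish on $T''$. The forms $\ell_v$ vanish there by Theorem 2. ∎

The second lemma shows that matrix multiplication stays hard after a few linear constraints. Let $I_1,I_2,I_3$ be disjoint subsets of $\{1,\dots,n\}$, of sizes $b,b,t$ with $t\le b$. Put
$$E_1=\mathbb C^{I_1\times I_2},\qquad E_2=\mathbb C^{I_2\times I_3},\qquad E_3=\mathbb C^{I_3\times I_1}.$$
For $1\le q<bt$, let $\mathcal Z(q,r)$ be the set of trilinear forms on $E_1\times E_2\times E_3$ whose restriction to some triple of subspaces, each of codimension $q$, has border rank at most $r$.

**Lemma 2.** *The set $\mathcal Z(q,r)$ is Zariski closed. If it contains $\mathrm{Tr}(ABC)$, then*
$$r\ge b^2-\frac{2bq}t-q\qquad\text{and}\qquad r\ge\Bigl\lfloor\frac{t}{6(1+12q/t)}\Bigr\rfloor^{\omega}.$$

*Proof.* In local charts of the three Grassmannians, the coefficients of the restricted form are polynomials in the form and the chart coordinates. Thus the border rank condition is closed jointly in the form and the subspaces. Grassmannians are projective, so its projection $\mathcal Z(q,r)$ is closed.

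Now scale the entry in position $(i,j)$ of each of $A,B,C$ by $\varepsilon^{2^i-2^j}$. This preserves $\mathrm{Tr}(ABC)$. As $\varepsilon\to0$, the scaled subspaces converge to subspaces invariant under the scaling, and the border rank bound persists. The exponents $2^i-2^j$ are distinct, so the limits are coordinate subspaces. Their $3q$ missing coordinates are the edges of a graph on $I_1\cup I_2\cup I_3$.

Some vertex $l\in I_3$ has degree at most $2q/t$. Keep only the terms $A_{ij}B_{jl}C_{li}$ with this $l$. At least $b^2-2bq/t-q$ of them survive, and their bilinear forms $B_{jl}C_{li}$ are linearly independent. The rank of a matrix flattening is at most the border rank, which gives the first bound.

Put $\Delta=12q/t$. At most $t/2$ vertices have degree above $\Delta$, and we discard them. In each round, choose one remaining vertex from each part in turn, deleting it and its neighbors when it is chosen. A round deletes at most $3(\Delta+1)$ vertices, so we can complete $h=\lfloor t/(6(\Delta+1))\rfloor$ rounds. No edge joins two chosen vertices. Restricting to them gives the full $h\times h$ matrix multiplication form, so $r\ge h^\omega$. ∎

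*Proof of Theorem 1.* Let $\mathcal C$ be a circuit of size $s$ computing $S_f$, and write $\Psi(K)=\mathrm{Tr}f(K)$. Take $b=\lfloor n/3\rfloor$ and $t=\lfloor\delta n\rfloor$, where the constant $\delta\le1/3$ is chosen at the end. Let $x''$ consist of the samples indexed by $I_3$, and let $x'$ consist of the others.

**Step 1: adding a reference circuit.** The discriminant of the characteristic polynomial is a nonzero polynomial in $(K_{ij})_{i<j}$, because some symmetric matrix with unit diagonal has simple spectrum. By freeness, we may shrink the domain to a product of balls $U=U'\times U''\subset\mathcal X_n$ on which $K$ has simple spectrum.

Adjoin the following gates to $\mathcal C$. First, compute each $K_{ij}$ by a separate subcircuit of $O(d)$ gates that reads only $\mathbf x_i$ and $\mathbf x_j$. Next, compute the characteristic polynomial by additions and multiplications, and its roots $\lambda_i$ by a root gate. Finally, compute $\sum_if(\lambda_i)$ using $n$ ODE gates, which we call the *$f$-gates*. Let $V$ be the variety of the combined circuit. The two outputs agree on all transcripts, hence on $V$.

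**Step 2: choosing the base point.** Let $\mathcal E$ be the space of complex symmetric matrices with zero diagonal. Let $\mathcal E''\subset\mathcal E$ consist of those supported on pairs that meet $I_3$. By freeness, the coordinate projection $V\to\mathcal E$ is dominant.

We claim that the projection $V''\to\mathcal E''$ is dominant for almost every $x_0'$. List the monomials $\mu_1,\dots,\mu_M$ of degree at most a given bound in the coordinates of $\mathcal E''$. Take $M$ independent copies $x''_1,\dots,x''_M$ of $x''$. Then
$$\det\bigl[\mu_i\bigl(K(x',x''_j)\bigr)\bigr]_{i,j\le M}$$
is a nonzero polynomial in the entries of a larger kernel matrix, since different columns use disjoint sets of entries. By freeness it is nonzero almost everywhere. By Fubini's theorem, for almost every $x'$ the monomials are linearly independent as functions of $x''\in U''$. Taking all degree bounds proves the claim.

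A dominant morphism of irreducible complex varieties is a submersion on a dense Zariski-open set of smooth points. Consequently, for a dense set of $x_0\in U$, Theorem 2 applies at $z_0=z(x_0)$, and the linear part $L$ of $K\circ\gamma$ satisfies
$$L(T)=\mathcal E,\qquad L(T'')=\mathcal E''.$$
The second equality also uses that the entries outside $\mathcal E''$ are constant on $V''$. Fix such an $x_0$ and put $K_0=K(x_0)$.

**Step 3: bounding the rank of the third derivative.** Let $\mathcal A\subset T$ be the subspace on which the forms $\ell_v$ of all the $f$-gates vanish. Its codimension is at most $q=3m_f^3n$, where $m_f$ is the order of $f$. On $\mathcal A$, these gates evaluate $f$ up to $O(\|a\|^4)$. The coordinates $\lambda_i$ are the eigenvalues of $K$ throughout $V$. Therefore the output $F$ of $\mathcal C$ satisfies
$$F(\gamma(a))=\Psi\bigl(K(\gamma(a))\bigr)+O(\|a\|^4),\qquad a\in\mathcal A,$$
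where $\Psi$ is extended holomorphically near $K_0$.

Apply Lemma 1 to the gates of $\mathcal C$ and of the subcircuits for the entries $K_{ij}$, and restrict the resulting ideal to $\mathcal A$. Modulo this ideal,
$$\Psi(K_0+La)\equiv\Psi\bigl(K(\gamma(a))\bigr)\equiv F(\gamma(a))\equiv\text{an affine function of }a.$$
Comparing cubic terms gives
$$D^3\Psi(K_0)[La,La,La]=\sum_j\rho_j(a)\,\rho_j'(a)\,\rho_j''(a),\qquad a\in\mathcal A,\tag{1}$$
where $\rho_j\rho_j'$ ranges over the assigned products and the $\rho_j''$ are linear forms.

Polarize (1), and restrict the second and third arguments to $\mathcal A''=\mathcal A\cap T''$. Each term contributes at most six products of three linear forms. A term from an idle gate contributes nothing, since at least one of $\rho_j,\rho_j'$ is evaluated on $T''$. All but at most $tn$ of the entry subcircuits are idle. The restricted trilinear form thus has rank at most
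$$r=C(m^6s+tn),$$
for a positive integer $C$ depending only on $\kappa$ and $d$.

The spaces $L(\mathcal A)\subset\mathcal E$ and $L(\mathcal A'')\subset\mathcal E''$ have codimension at most $q$. Embed $E_1$ in $\mathcal E$, and $E_2,E_3$ in $\mathcal E''$, by symmetrizing the corresponding blocks. Let $\tau_x$ be the restriction of $D^3\Psi(K(x))$ to $E_1\times E_2\times E_3$. Intersecting the two spaces with these blocks shows that $\tau_{x_0}\in\mathcal Z(q,r)$.

**Step 4: moving the samples apart.** The map $x\mapsto\tau_x$ is analytic on $\mathcal X_n$, and it lies in the Zariski-closed set $\mathcal Z(q,r)$ on a dense subset of $U$. It therefore does so on the whole connected component of $\mathcal X_n$ containing $U$. This component is invariant under the dilations $x\mapsto Rx$ with $R>0$, and $K(Rx)\to I$ as $R\to\infty$.

For symmetric matrices, $D^3\Psi(I)[X,Y,Z]=f'''(1)\,\mathrm{Tr}(XYZ)$. On our three blocks this equals $f'''(1)\,\mathrm{Tr}(ABC)$. Hence $\mathrm{Tr}(ABC)\in\mathcal Z(q,r)$.

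Set $\delta=1/(20C)$. Since $q=O(n)$, Lemma 2 gives $r\ge n^2/10$ and $r\ge c'n^\omega$ for all large $n$, with $c'>0$ depending only on $\kappa,d,f$. The first inequality implies $Ctn\le n^2/20\le r/2$. Therefore
$$Cm^6s\ge r/2\ge c'n^\omega/2,$$
which is the lower bound.

For the upper bound, compute the entries with $O(dn^2)$ gates and the characteristic polynomial with $n^{\omega+o(1)}$ field operations [24]. Then use one root gate and $n$ copies of $f$. Any branching can be removed on an open set as in Remark 1. ∎

### A.2 Proof of Theorem 2

**Step 1: flows on $V$.** For each input coordinate $x_l$, there is a polynomial vector field $W_l$ on $\mathbb C^D$ with $\partial_lz(x)=W_l(z(x))$. We define it along the circuit. It has $W_lx_j=\delta_{lj}$, vanishes on constants, and follows the sum and product rules at arithmetic gates. At an ODE gate,
$$W_ly_v=P_v(u_v,y_v)\,W_lu_v.\tag{2}$$
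At a root gate, $W_l\lambda_i=-(W_lp)(\lambda_i)/p'(\lambda_i)$, where $W_l$ acts on the coefficients of $p$. This expression and the derivative of $1/p'(\lambda_i)$ are polynomial, because $1/p'(\lambda_i)$ is a coordinate.

If a polynomial vanishes on all transcripts, so does its derivative along $W_l$. Thus $W_l$ is tangent to $V$, and its local flow preserves the smooth locus of $V$.

**Step 2: recording the solution followed by each gate.** Let $Y_v(u;\tilde u,\tilde y)$ be the value at $u$ of the local complex solution of $y'=P_v(u,y)$ through $(\tilde u,\tilde y)$. For $z\in V$ and $\tilde z$ near $z$, define
$$\Theta^z_v(\tilde z)=Y_v\bigl(u_v(z);\,u_v(\tilde z),y_v(\tilde z)\bigr)-y_v(z),\qquad \Theta^z=(\Theta_v^z)_v.$$
By (2), $\Theta^z$ is constant along the flows of all the $W_l$. Its Taylor coefficients in $\tilde z-z$ are polynomials in $z$, as repeated differentiation of the ODE shows.

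We call a map or vector field on $\prod_v\mathbb C^{m_v}$ *split* if its $v$-th component depends only on the $v$-th block of variables. Write $\Theta=\Theta^{z_0}$. For $z$ near $z_0$, uniqueness of solutions gives
$$\Theta^z=H^z\circ\Theta,\qquad H^z_v(\theta_v)=Y_v\bigl(u_v(z);\,u_v(z_0),y_v(z_0)+\theta_v\bigr)-y_v(z).\tag{3}$$
The map $H^z$ is a split local biholomorphism that depends holomorphically on $z$, and $H^{z_0}$ is the identity. If $v$ is idle and $z\in V''$, then $(u_v,y_v)$ is the same at $z$ and $z_0$, so $H_v^z$ is the identity.

**Step 3: the jets lie in one orbit.** Let $e=\dim V$, and let $\pi:V\to\mathbb C^e$ be the projection onto coordinates forming a transcendence basis. Let $V^\circ$ be the dense Zariski-open set where $V$ is smooth and $d\pi$ is invertible. For $z\in V^\circ$, define the chart $\sigma_z:(\mathbb C^e,0)\to(V,z)$ by $\pi(\sigma_z(h))=\pi(z)+h$. By implicit differentiation, its Taylor coefficients are regular functions on $V^\circ$. Hence
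$$J(z)=\text{the 2-jet at }0\text{ of }\Theta^z\circ\sigma_z$$
is a regular map from $V^\circ$ to a finite-dimensional space of jets.

Let $G$ be the algebraic group of pairs $(\psi,\varphi)$ of invertible 2-jets fixing the origin, where $\psi$ is split on $\prod_v\mathbb C^{m_v}$ and $\varphi$ acts on $\mathbb C^e$. It acts on jets by $j\mapsto\psi\circ j\circ\varphi^{-1}$. Let $G''$ be the subgroup in which $\psi_v$ is the identity for every idle $v$. We claim that, for $z$ near $z_0$,
$$J(z)\in G\cdot J(z_0)\quad\text{if }z\in V,\qquad\qquad J(z)\in G''\cdot J(z_0)\quad\text{if }z\in V''.\tag{4}$$

First let $z=z(x)$ be a transcript with $x$ near $x_0$. Composing the flows of the $W_l$ for times $(x-x_0)_l$ gives a biholomorphism $\chi:(V,z_0)\to(V,z)$ with $\Theta\circ\chi=\Theta$. In particular $\Theta(z)=0$, so $H^z(0)=\Theta^z(z)=0$. By (3),
$$\Theta^z\circ\sigma_z=H^z\circ(\Theta\circ\sigma_{z_0})\circ(\sigma_{z_0}^{-1}\circ\chi^{-1}\circ\sigma_z).$$
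Thus $J(z)\in G\cdot J(z_0)$. If $x'=x_0'$, then $J(z)\in G''\cdot J(z_0)$.

These transcripts are Zariski dense in $V$ and $V''$, respectively. So $J$ maps $V^\circ$ and $V''\cap V^\circ$ into the Zariski closures of the respective orbits. An orbit of a complex algebraic group is smooth and open in its closure, and the orbit map is a submersion [27, §§1.8 and 6.7]. Openness and continuity of $J$ prove (4).

**Step 4: split vector fields in every direction.** Use $\sigma_{z_0}$ to identify $(V,z_0)$ with $(\mathbb C^e,0)$ and $T$ with $\mathbb C^e$. Given $a\in T$, take a holomorphic curve $c(\varepsilon)$ in $V$ with $c(0)=0$ and $c'(0)=a$. Because the orbit map is a submersion, (4) lifts to a holomorphic curve in $G$ through the identity. Together with (3), this gives
$$H^{c(\varepsilon)}\bigl(\Theta(c(\varepsilon)+h)\bigr)=\psi^\varepsilon\bigl(\Theta(\varphi^\varepsilon(h))\bigr)+O(\|h\|^3).$$
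Here $\psi^\varepsilon$ is split, and both $\psi^\varepsilon$ and $\varphi^\varepsilon$ fix the origin and equal the identity at $\varepsilon=0$.

Differentiate at $\varepsilon=0$, denoting this derivative by a dot. Put $\eta_a=a-\dot\varphi$, and let $\xi_a$ be the Taylor polynomial of degree two of $\dot\psi-\dot H$. Then $\xi_a$ is split, $\eta_a(0)=a$, and
$$D\Theta(h)\,\eta_a(h)=\xi_a\bigl(\Theta(h)\bigr)+O(\|h\|^3).\tag{5}$$
If $a\in T''$, we can take the curve in $V''$ and its lift in $G''$. In that case $\xi_{a,v}=0$ for every idle $v$.

Make these choices on a basis of $T$ that extends a basis of $T''$, and extend them linearly. Equation (5) is linear in $(\eta_a,\xi_a)$, so it holds for all $a$, with error $O(\|a\|\,\|h\|^3)$. Let $\ell_v(a)$ be the list of coefficients of $\xi_{a,v}$. It consists of $m_v\binom{m_v+2}{2}\le3m_v^3$ linear forms, and it satisfies part 3 of the theorem.

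**Step 5: constructing the chart.** For small $a$, let $h(\tau)$ solve $h'=\eta_a(h)$ with $h(0)=0$, for $0\le\tau\le1$. Then $h(\tau)=O(\|a\|)$ and $h(1)=a+O(\|a\|^2)$. By (5), the curve $\theta(\tau)=\Theta(h(\tau))$ satisfies
$$\theta_v'=\xi_{a,v}(\theta_v)+O(\|a\|^4),\qquad\theta_v(0)=0.$$
Let $R_v(\ell)$ be the time-one image of the origin under the quadratic vector field with coefficients $\ell$. It is holomorphic near $\ell=0$, and $R_v(0)=0$. Grönwall's inequality gives
$$\Theta_v(h(1))=R_v(\ell_v(a))+O(\|a\|^4).$$

Define $\gamma(a)$ by moving $h(1)$ along the flows of the $W_l$, one after another, until its input coordinates equal $x_0+dx(a)$. The required times are holomorphic in $a$ and are $O(\|a\|^2)$. Hence the derivative of $\gamma$ at $0$ is the identity, and part 1 holds.

These flows do not change $\Theta$. Moreover, near $z_0$ the definition of $\Theta_v$ is equivalent to
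$$y_v=Y_v\bigl(u_v;\,u_v(z_0),y_v(z_0)+\Theta_v\bigr).$$
Part 2 follows by taking $\Phi_v(u,\ell)$ to be the first coordinate of $Y_v\bigl(u;u_v(z_0),y_v(z_0)+R_v(\ell)\bigr)$. ∎

### A.3 Proof of Proposition 1

By analyticity, it suffices to show that a nonzero polynomial in the entries does not vanish identically on any component of $\mathcal X_n$.

Each listed kernel satisfies $\log\kappa(r)\sim-cr^\beta$ as $r\to\infty$ for some $c>0$, with $\beta=2$ for the Gaussian kernel and $\beta=1$ for the Matérn kernels. Suppose first that $(d,\beta)\ne(1,1)$. Then the Hessian of $\|\mathbf u\|^\beta$ is nonzero at every $\mathbf u\neq0$. Applying $\nabla_{\mathbf x_i}\nabla_{\mathbf x_j}$ shows that the functions $\|\mathbf x_i-\mathbf x_j\|^\beta$, $i<j$, are linearly independent on every component. So each component contains a point $\mathbf x$ at which their values are linearly independent over $\mathbb Q$.

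Along the ray $R\mathbf x$, the monomial $\prod K_{ij}^{\mu_{ij}}$ equals
$$\exp\Bigl(-cR^\beta\Bigl(\sum_{i<j}\mu_{ij}\|\mathbf x_i-\mathbf x_j\|^\beta+o(1)\Bigr)\Bigr).$$
Distinct monomials have distinct decay rates. One monomial therefore dominates any nonzero polynomial, which proves freeness.

It remains to treat the Matérn kernel for $d=1$ and $\nu-\frac12\notin\mathbb Z$. By symmetry we work on the component $x_1<\dots<x_n$. By induction on $n$, it suffices to show that for fixed distinct $x_1,\dots,x_{n-1}$, the functions $\kappa(u-x_j)$ of $u>x_{n-1}$ are algebraically independent.

The function $\kappa$ solves
$$r\kappa''+(1-2\nu)\kappa'-r\kappa=0.$$
Bessel's equation has differential Galois group $\mathrm{SL}_2(\mathbb C)$ when $\nu-\frac12\notin\mathbb Z$ [25]. Multiplying solutions by $r^\nu$ changes the Galois action only by scalars, so the group of the displayed equation contains $\mathrm{SL}_2(\mathbb C)$. Its only finite singularity is $r=0$, with exponents $0$ and $2\nu$. The monodromy there is not scalar: its eigenvalues differ if $2\nu\notin\mathbb Z$, and $\kappa$ has a logarithmic term if $\nu\in\mathbb Z$.

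Let $\Gamma\subset\mathrm{GL}_2(\mathbb C)^{n-1}$ be the Galois group over $\mathbb C(u)$ of the $n-1$ translated equations together. It projects onto the group of each equation and contains the monodromy [26]. A loop around $x_j$ gives an element that is nonscalar in factor $j$ and trivial in the others.

The commutators of this element with $\Gamma$ lie in the intersection of $\Gamma$ with the $j$-th copy of $\mathrm{SL}_2(\mathbb C)$. They are not all scalar, since $\mathrm{SL}_2(\mathbb C)$ is connected and has scalar centralizer. The intersection is thus a noncentral normal subgroup of $\mathrm{SL}_2(\mathbb C)$, so it is the whole copy. Hence $\Gamma$ can multiply the functions $\kappa(u-x_j)$ by arbitrary, independent nonzero constants. Any polynomial relation among them survives these scalings, so all its coefficients vanish. ∎

### A.4 Proofs of Corollaries 1 and 2

For $f(u)=u^\alpha$ we have $f'''(1)=\alpha(\alpha-1)(\alpha-2)$, and for $f(u)=u\log u$ we have $f'''(1)=-1$. A constant number of gates converts between $\mathrm{VENDI}_\alpha$ and $S_f$. Theorem 1 and Proposition 1 now give Corollary 1.

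For labels $\mathbf y$, the Gaussian process log-likelihood is
$$\mathcal L(\mathbf x,\mathbf y)=-\tfrac12\mathbf y^\top(K+\sigma^2I)^{-1}\mathbf y-\tfrac12S_f(\mathbf x)-\tfrac n2\log2\pi,\qquad f(u)=\log(u+\sigma^2).$$
Suppose a circuit computes $\mathcal L$ on an open set. Evaluate it at fixed labels $\mathbf y$ and $(1+\varepsilon)\mathbf y$ within that set. A linear combination of the two values cancels the quadratic term and yields $S_f$. Since $f'''(1)\ne0$, Theorem 1 gives the lower bound. Fast inversion and determinant computation give the upper bound $n^{\omega+o(1)}$ [23, Chapter 16].

For $d=1$ and half-integer $\nu$, the process has an exact state-space representation of dimension $\nu+\frac12$. The Kalman filter then computes the likelihood of sorted samples with $O(n)$ operations [7]. ∎

### A.5 Proof of Proposition 2

One additional gate converts RKE into $F=n+2\sum_{i<j}e^{-\|\mathbf x_i-\mathbf x_j\|^2}$. Differentiating with respect to the first coordinates of $\mathbf x_i$ and $\mathbf x_j$ gives
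$$F_{ij}=\bigl(4-8(x_{i,1}-x_{j,1})^2\bigr)e^{-\|\mathbf x_i-\mathbf x_j\|^2},\qquad i<j.$$
The decay-rate argument of Section A.3 shows that these functions are algebraically independent. There are countably many rational polynomials, so at almost every $\mathbf x$ the $\binom n2$ numbers $F_{ij}(\mathbf x)$ are algebraically independent over $\mathbb Q$.

Fix such a point in the open set on which the circuit is correct. By the chain rule, the numbers $F_{ij}(\mathbf x)$ lie in the field generated by the first and second partial derivatives of the gates at their inputs. A gate with at most two inputs contributes at most five generators. For a root gate of degree $k$, these derivatives are rational functions of the $k$ roots. A circuit of size $s$ for RKE therefore satisfies $5(s+1)\ge\binom n2$. Direct summation gives the upper bound. ∎

## B Limitations

**Exact computation.** Like the complexity theorem of [1], our results concern exact evaluation over the reals. They do not bound bit complexity or the cost of approximation. For bounded data in fixed dimension, truncated expansions of the Gaussian kernel approximate the scores in nearly linear time, so this restriction is essential.

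**Gates and kernels.** Theorem 1 does not cover gates that satisfy no algebraic differential equation, such as the Gamma function. It also does not cover kernels that are algebraic functions of the samples, because their entries have transcendence degree at most $nd$.
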